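# Exchange Tell-Tales: A Generalization of Finite Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Motoki and Shinohara proved that an indexed family of recursive languages with finite elasticity is inferable from positive data. Sato and Umayahara weakened the hypothesis to the existence of pairs of finite tell-tales. In this paper a strictly weaker condition is shown to suffice: each language L has a finite subset T such that any language of the class which contains T and omits a word w of L contains a word outside L of length at most g(|w|). Here g is one nondecreasing function for the whole class, with g(n) ≥ n, and it may be recursive or merely of low Turing degree.

Three converse results are proved. First, we characterize the functions g for which, in every indexed family, one machine infers all the languages that have such a subset. Second, a collection of countable classes that includes all finite classes of arbitrary languages is inferable by a single machine, given only membership queries to a listing of the class, if and only if its classes satisfy the condition with a common recursive g. Third, among sufficient conditions for indexed families that hold for finite classes and are preserved by renaming words and by disjoint sums, the condition of Sato and Umayahara is the weakest.

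## 1. Preliminaries

We begin with notation and earlier results. For recursion theory we follow [16].

Let Σ be a finite alphabet with at least two symbols a and b. For L ⊆ Σ\*, let L[n] be the set of words in L of length at most n. A *language* is a nonempty subset of Σ\*, and a *class* is a nonempty countable set of languages. A class C = L₁, L₂, … is an *indexed family* if "w ∈ L_i" is decidable from i and w. A *positive presentation* of L is an infinite sequence whose set of terms is L.

An *inductive inference machine* (IIM) is an algorithm that reads such a sequence and outputs indexes. For a sequence σ of t words, M(σ) denotes the last index that M outputs in its first t steps on an input beginning with σ, or 1 if there is none. This is a total recursive function of σ.

**DEFINITION** [7] An IIM *infers* a language L of an indexed family C if, on every positive presentation of L, its outputs converge to an index of L. The family is *inferable* (from positive data) if one IIM infers all its languages.

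If M infers L, then there is a *locking sequence* [5]. This is a finite sequence σ of words of L such that M(σ) is an index of L and M(στ) = M(σ) for every finite sequence τ of words of L.

**DEFINITION** [1] A finite set T ⊆ L is a *finite tell-tale* of L in C if no K ∈ C satisfies T ⊆ K ⊊ L.

**THEOREM 1** [1] An indexed family is inferable if and only if some algorithm, given i, enumerates a finite tell-tale of L_i.

Let ∅′ denote the halting problem. For an inferable family, Theorem 1 lets us compute the complete list of a finite tell-tale of L_i from i with oracle ∅′.

Angluin [1] also showed that the mere existence of finite tell-tales does not imply inferability. One therefore looks for conditions on the class itself that make the enumeration possible. The following one is due to Wright [18], as corrected by Motoki and Shinohara.

**DEFINITION** [12] A class has *finite elasticity* if there are no infinite sequences of words w₀, w₁, … and members K₁, K₂, … with {w₀, …, w_{n−1}} ⊆ K_n and w_n ∉ K_n for all n ≥ 1.

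The main theorem of [12] states that an indexed family with finite elasticity is inferable. Its hypothesis has since been weakened in several ways.

A finite set T ⊆ L is a *characteristic set* of L in C if every K ∈ C containing T includes L [2, 10]. Under finite elasticity every language has one. Otherwise we could start with w₀ ∈ L and choose forever K_n ⊇ {w₀, …, w_{n−1}} and w_n ∈ L − K_n.

The weakest earlier generalization of finite elasticity known to us is due to Sato and Umayahara. We use it in the following form.

**DEFINITION** [14] A *pair of finite tell-tales* of L in C consists of finite sets T ⊆ L and F ⊆ Σ\* − L such that every K ∈ C with T ⊆ K and K ∩ F = ∅ includes L.

**THEOREM 2** [14] An indexed family is inferable if each of its languages has a pair of finite tell-tales.

Characteristic sets give the case F = ∅. Theorem 2 also covers classes with finite tell-tales and *M-finite thickness* [13]. This means that, for each nonempty finite T, only finitely many languages are minimal among the members containing T, and each member containing T includes a minimal one. To obtain a pair for L, take a nonempty finite tell-tale T, and put into F one word outside L from each minimal language other than L.

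## 2. An Example

Let D be an indexed family with finite elasticity that contains an infinite language. Let Z be the set of infinite sequences over Σ that end in aaa⋯, and write z_n for the prefix of z ∈ Z of length n. For L ⊆ Σ\* put

L^z = { w z_{|w|} : w ∈ L }.

Thus each word of L is followed by a label of its own length. The class C = { L^z : L ∈ D, z ∈ Z } is an indexed family.

If L ∈ D is infinite, then L^z has no pair of finite tell-tales. Given any m, choose y ∈ Z that first differs from z at position m + 1. Then L^y and L^z have the same words of length at most m, but L^z ⊄ L^y. So neither Theorem 2 nor any of its special cases above applies to C.

The class has a different property. Let T be a characteristic set of L in D, and suppose T^z ⊆ K^y with K ∈ D. Comparing the first halves of the words gives T ⊆ K, and hence L ⊆ K. If K^y omits a word w z_{|w|} of L^z, then it contains w y_{|w|}, which has the same length and lies outside L^z. We shall see that this property is enough for inferability.

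## 3. Exchange Tell-Tales

A *bound* is a nondecreasing function g on the natural numbers with g(n) ≥ n. It need not be recursive.

**DEFINITION** Let g be a bound and L ∈ C. A finite set T ⊆ L is a *g-exchange tell-tale* of L in C if, whenever K ∈ C, T ⊆ K and w ∈ L − K, there is a word v ∈ K − L with |v| ≤ g(|w|). The class C has *exchange bound g* if each of its languages has a g-exchange tell-tale in C.

The definition does not refer to an indexing, and it does not require that T can be found effectively.

A language L with a pair of finite tell-tales (T, F) has a g-exchange tell-tale for every bound g. To see this, let m bound the lengths of the words in T ∪ F. If K ∈ C contains L[m] and omits w ∈ L, then |w| > m and K meets F. So L[m] is as required.

The class of Section 2 has exchange bound g(n) = n. Hence having a recursive exchange bound is strictly weaker than the hypothesis of Theorem 2.

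We next describe the bounds that may be used. A sequence f₁, f₂, … of partial functions is *measured* [6] if the relation "f_e(n) is defined and equals t" is decidable from e, n and t. A function h *dominates* f if f(n) is defined and at most h(n) for all but finitely many n.

**DEFINITION** A bound g is *tame* if, for every measured sequence, there is one recursive function that dominates all its total members f_e with f_e(n) ≤ g(n) for all n.

Recursive bounds are obviously tame. A set A is *low* if its jump A′ is recursive in ∅′, and we call a function low if it is recursive in a low set.

**LEMMA 1** Every low bound is tame.

*Proof.* Let g be a low bound and let f₁, f₂, … be measured. Let S be the set of e such that, for every n, there is t ≤ g(n) with f_e(n) = t. The complement of S is recursively enumerable in g, so S is recursive in ∅′. By the limit lemma, the characteristic function of S is lim_s S(e, s) for a recursive 0–1 valued function S(e, s).

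Given n and e ≤ n, search for the least s ≥ n such that S(e, s) = 0, or f_e(n) is defined and at most s. The search ends both when e ∈ S and when e ∉ S. Let h(n) be the largest value found for e ≤ n, with h(0) = 0.

If e ∈ S and n is large, then S(e, s) = 1 for all s ≥ n, and so f_e(n) ≤ h(n). □

**THEOREM 3** Let g be a tame bound and C an indexed family. There is an IIM that infers every language having a g-exchange tell-tale in C. In particular, every indexed family with a recursive or low exchange bound is inferable from positive data.

*Proof.* Let C = L₁, L₂, …. Define f_{i,r}(n) to be the least t such that

L_j[t] ⊄ L_i for every j ≤ n with L_i[r] ⊆ L_j and L_i[n] ⊄ L_j.

If there is no such t, the value is undefined. The displayed property of t is decidable, so the functions f_{i,r} form a measured sequence.

If L_i[r] includes a g-exchange tell-tale of L_i, then t = g(n) has the displayed property for every n. Since g is tame, there is a recursive function h that dominates f_{i,r} for all such pairs (i, r). Fix h and use it in the following procedure.

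```
procedure B;
input:   an index i;
output:  an enumeration of a subset T_i of L_i;
method:
  begin
    m := 0;
    output the words of L_i[0];
    for n := 1, 2, 3, ... do
      if there is j ≤ n such that
           L_i[m] ⊆ L_j,  L_i[n] ⊄ L_j  and  L_j[h(n)] ⊆ L_i
      then
        begin
          m := n;
          output the words of L_i[m]
        end
  end;
```

Every round terminates. After each round, the set output so far is L_i[m] for the current m.

First, for every i, no L_j ⊊ L_i contains T_i, whether or not T_i is finite. Suppose that one does, and take n ≥ j with L_i[n] ⊄ L_j. In round n the index j satisfies all three conditions. Therefore L_i[n] ⊆ T_i ⊆ L_j, a contradiction.

Second, T_i is finite if L_i has a g-exchange tell-tale. Choose r such that L_i[r] includes that tell-tale. If T_i were infinite, the test would succeed in infinitely many rounds. It would then succeed in some round n that starts with m ≥ r and satisfies f_{i,r}(n) ≤ h(n). The index j found in that round satisfies L_i[r] ⊆ L_j and L_i[n] ⊄ L_j. By the definition of f_{i,r} we get L_j[h(n)] ⊄ L_i, contrary to the test.

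Let T_{i,t} be the part of T_i output by the end of round t. After reading x₁, …, x_t, our machine outputs the least k ≤ t such that

T_{k,t} ⊆ {x₁, …, x_t} ⊆ L_k,

or 1 if there is none.

Suppose that the input presents a language with a g-exchange tell-tale, and let i be its least index. Since T_i is finite, k = i satisfies both inclusions for all large t. Now let k < i. If L_i ⊄ L_k, the second inclusion fails for all large t. Otherwise L_i ⊊ L_k, so T_k ⊄ L_i, and the first inclusion fails for all large t. Hence the outputs converge to i. □

Low bounds cover more families than recursive ones. Let n₁, n₂, … be a one-to-one recursive enumeration of a low nonrecursive set A; such sets exist [16]. Consider the indexed family consisting of a\* and the languages

(a\* − {a^{n_s}}) ∪ {b^s}, for s ≥ 1.

It has the A-recursive exchange bound g(n) = max({n} ∪ {s : n_s ≤ n}). A recursive exchange bound h would give s ≤ h(n_s) for all but finitely many s, and this would make A recursive.

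## 4. Necessity of Tameness

Both results of this section use the same construction. For e ≥ 1 put

p(e, n) = a^e b a^{n−e−1} for n ≥ e + 1,

q(e, n) = a^e b^{n−e} for n ≥ e + 2.

These words are distinct, and each has length n. Given a measured sequence f = f₁, f₂, …, let C_f consist of the languages

P_e = { p(e, n) : n ≥ e + 1 },

Q_{e,n} = (P_e − {p(e, n)}) ∪ { q(e, max(n, f_e(n))) } for n ≥ e + 2.

The last word is left out when f_e(n) is undefined. Since f is measured, C_f is an indexed family.

**LEMMA 2** Let g be a bound. Every Q_{e,n} has a g-exchange tell-tale in C_f. If g dominates f_e, then P_e has one too.

*Proof.* The only language of C_f that contains p(e, e + 1) and omits p(e, n) is Q_{e,n}. Thus Q_{e,n} has a pair of finite tell-tales, which gives the first claim.

For the second, choose m ≥ e + 1 such that f_e(n) is defined and at most g(n) for all n > m. A language other than P_e that contains P_e[m] is some Q_{e,n} with n > m. It omits only the word p(e, n) of P_e, and it contains a word outside P_e of length max(n, f_e(n)) ≤ g(n). □

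**THEOREM 4** A bound g is tame if and only if, for every indexed family C, some IIM infers all the languages that have a g-exchange tell-tale in C.

*Proof.* One direction is Theorem 3. For the other, let f be measured, and let M be such an IIM for C_f = L₁, L₂, …. By Lemma 2, M infers every Q_{e,n}.

To compute h(n), consider the finitely many pairs (e, σ) such that

- e + 2 ≤ n,
- σ is a sequence of at most n words of P_e[n − 1], and
- p(e, n) ∈ L_{M(σ)}.

For each pair, run two searches in parallel until one succeeds. The first looks for t with f_e(n) = t. The second looks for a finite sequence τ of words of P_e − {p(e, n)} with M(στ) ≠ M(σ).

One of the searches must succeed. Indeed, if f_e(n) is undefined, then Q_{e,n} = P_e − {p(e, n)}. The sequence σ begins a positive presentation of this language, and M(σ) is not an index of it, so M eventually changes its guess.

Let h(n) be the largest t returned by a first search, or 0 if none is returned. Then h is recursive.

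Suppose that f_e is total and bounded by g. By Lemma 2, M infers P_e. Let σ be a locking sequence for P_e. For all large n the pair (e, σ) is considered, and its second search cannot succeed. Therefore f_e(n) ≤ h(n) for all large n. This shows that g is tame. □

Theorem 4 allows families in which only some languages have exchange tell-tales. For degrees below ∅′ we also obtain a converse in which all languages have them.

**THEOREM 5** Let A be recursive in ∅′. Every indexed family with an A-recursive exchange bound is inferable if and only if A is low.

*Proof.* If A is low, apply Theorem 3.

For the converse, let A₀, A₁, … be a recursive approximation of A. As in [11], let g(n) be the least s > n such that A_s and A agree on {0, …, n}. Then g is an A-recursive bound.

Run the e-th oracle machine on input e with oracle A_s for s steps. If it halts, let κ(e, s) be the record of its computation, including the oracle answers. Otherwise let κ(e, s) be blank. We use the conventions that κ(e, 0) is blank and that a computation of at most s steps asks only about numbers at most s.

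Call n ≥ 1 a *starting stage* for e if κ(e, n) is not blank and differs from κ(e, n − 1). For a starting stage n, let f_e(n) be the least t > n with κ(e, t) ≠ κ(e, n), undefined if there is none. For every other n put f_e(n) = 0. This sequence is measured.

If e ∈ A′, then κ(e, s) is eventually the true halting computation. Hence there are only finitely many starting stages, and f_e is undefined at the last one.

If e ∉ A′ and n is a starting stage, then κ(e, g(n)) ≠ κ(e, n). Otherwise this halting computation would ask only about numbers at most n and would receive the answers of A_{g(n)}, which are those of A. Hence f_e is total and bounded by g.

In both cases g dominates f_e. By Lemma 2, C_f has exchange bound g, so it is inferable by assumption.

With oracle ∅′, compute a finite tell-tale of P_e, and let m_e ≥ e + 1 bound the lengths of its words. If n ≥ e + 2 and f_e(n) is undefined, then P_e − {p(e, n)} belongs to C_f. The tell-tale must then contain p(e, n), so n ≤ m_e. It follows that

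e ∈ A′ if and only if f_e(n) is undefined for some n ≤ m_e.

The right side is decidable with oracle ∅′. Thus A is low. □

## 5. Inference by a Single Machine

The procedure of [12] is the same for all classes with finite elasticity, and it consults the class only through membership tests. We now determine how far any method of this kind can reach. In this section languages need not be recursive.

A *listing* of a class C is an infinite sequence E₁, E₂, … whose set of terms is C. A *query IIM* reads a positive presentation and may ask questions "w ∈ E_j?" about the listing. It *infers* C if, for every listing of C and every positive presentation of any L ∈ C, its outputs converge to some j with E_j = L.

We charge j + |w| steps for a question. A *history* is a finite sequence (E₁, x₁), …, (E_t, x_t) of pairs of a language and a word. The *guess* of the machine on this history is its last output within t steps, or 1 if there is none. The guess is computable from x₁, …, x_t and E₁[t], …, E_t[t].

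**THEOREM 6** Let 𝒮 be a collection of classes that includes all finite classes, of recursive and nonrecursive languages alike. One query IIM infers every class in 𝒮 if and only if the classes in 𝒮 have a common recursive exchange bound.

*Proof.* Suppose that g is a common recursive exchange bound. In the proof of Theorem 3 we may take h = g. The resulting machine uses only membership questions, and its verification applies to every listing.

Conversely, let M infer every class in 𝒮. We first obtain g from the behaviour of M on finite classes. Let u₁, u₂, … be the length-lexicographic enumeration of Σ\*, so that |u_r| ≤ r.

An *n-test* consists of numbers 1 ≤ i ≤ k ≤ n, words x₁, …, x_k of length at most n, and sets E₁, …, E_k, K ⊆ Σ\* such that

E_r[n] ≠ ∅ for all r ≤ k,  {x₁, …, x_k} ⊆ K,  and  E_i[n] ≠ K[n].

Continue these sequences for r ≥ 1 by putting E_{k+r} = K, and by putting x_{k+r} = u_r if u_r ∈ K and x_{k+r} = x₁ otherwise. This gives a listing of a finite class and a positive presentation of its member K. Since E_i ≠ K, there is t ≥ k such that the guess of M on the history of length t differs from i. Say that the test is *passed by time s* if there is such a t ≤ s.

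Let s ≥ n. Whether given data form an n-test, and whether it is passed by time s, depend only on

i, k, x₁, …, x_k, E₁[s], …, E_k[s], K[s].

There are finitely many such truncated data, and both properties are decidable from them.

Suppose that for every s ≥ n some n-test is not passed by time s. The corresponding truncations, ordered by restriction, form an infinite forest with finite levels. By König's lemma there is an n-test that is never passed, which is impossible.

We may therefore define g(0) = 0, and let g(n) be the least s ≥ max(n, g(n − 1)) such that every n-test is passed by time s. This is a recursive bound, and it depends only on M.

Now let C ∈ 𝒮 and L ∈ C. Call a history *admissible* if its languages belong to C and its words belong to L. We claim that some admissible history η has the same guess i as all its admissible extensions. Otherwise we could alternate between an admissible extension that changes the guess and an extension by the next member of C and the next word of L. This would give a listing of C and a positive presentation of L on which M diverges.

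Complete η to a listing of C and a positive presentation of L. On these M converges to i, so E_i = L. After lengthening η along this completion, we may assume that

η = (E₁, x₁), …, (E_k, x_k), with i ≤ k and E_i = L.

Choose m ≥ k such that |x_r| ≤ m and E_r[m] ≠ ∅ for all r ≤ k. We show that L[m] is a g-exchange tell-tale of L.

If it is not, there are K ∈ C and w ∈ L − K such that L[m] ⊆ K and K[g(n)] ⊆ L, where n = |w|. Then n > m, so i, η and K form an n-test. Up to time g(n), each language appended in this test is K, and each word appended is x₁ or a word of K[g(n)] ⊆ L. These histories are admissible extensions of η, so their guesses all equal i. Thus the test is not passed by time g(n), contrary to the definition of g. □

No single recursive bound serves for all such machines. For a recursive bound g, consider the class consisting of a\* and the languages (a\* − {a^n}) ∪ {b^{g(n)+1}} for n ≥ 0. It has exchange bound g + 1 but not exchange bound g. By Theorem 6, for every query IIM that infers all finite classes there is another that infers strictly more classes.

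## 6. Conditions Invariant under Renaming

Unlike finite elasticity, an exchange bound refers to the lengths of words. We show that some such loss of invariance is unavoidable if Theorem 2 is to be improved.

A *copy* of C is a class {π(L) : L ∈ C}, where π: Σ\* → Σ\* is one-to-one. A *disjoint sum* of classes D₁, D₂, … is their union, provided that languages taken from different summands are disjoint.

**THEOREM 7** For an indexed family C the following are equivalent.

(a) Every language of C has a pair of finite tell-tales in C.

(b) Every indexed family that is a disjoint sum of copies of C and finite classes is inferable.

*Proof.* Pairs of finite tell-tales exist in finite classes and are carried over to copies. A pair (T, F) in a summand remains a pair in the disjoint sum once T is made nonempty. Hence (a) implies (b) by Theorem 2.

Conversely, let C = L₁, L₂, …, and suppose that L ∈ C has no such pair. Let n₀ be the length of a shortest word of L. Given n_{r−1}, the sets L[n_{r−1}] and Σ\*[n_{r−1}] − L do not form a pair of finite tell-tales. So an effective search finds K_r ∈ C and a word w_r with

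K_r[n_{r−1}] = L[n_{r−1}] and w_r ∈ L − K_r.

Put n_r = |w_r|, which exceeds n_{r−1}. Let U₀ = ∅ and U_r = Σ\*[n_{r−1}] ∪ {w_r}. These finite sets increase and exhaust Σ\*. For r ≥ 1 we have w_r ∉ U_{r−1} and

K_r ∩ U_r = (L ∩ U_r) − {w_r} ≠ ∅.  (1)

Enumerate the e-th recursively enumerable set W_e with no element at stage 0 and at most one new element at each later stage. Let s_e(r) be the first stage by which r − 1 elements have appeared, if there is one. In particular s_e(1) = 0. The relation s_e(r) = s is decidable.

Fix a recursive bijective coding ⟨e, w, s⟩ of triples by words. For w ∈ U_r − U_{r−1}, put

π_e(w) = ⟨e, w, s_e(r)⟩

whenever s_e(r) is defined. The map π_e is one-to-one. Its domain is Σ\* if W_e is infinite, and it is U_r with r = |W_e| + 1 otherwise.

Let D_e consist of the nonempty images π_e(L_j), j ≥ 1. It is a copy of C if W_e is infinite, and a finite class otherwise. The union D of the classes D_e is a disjoint sum.

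Membership in π_e(L_j) is uniformly decidable, and the pairs (e, j) with nonempty image can be enumerated. So D is an indexed family. The set π_e(L) is always nonempty, and an index of it can be found from e.

Suppose that D is inferable. With oracle ∅′, compute a finite tell-tale of π_e(L). Let t_e be the largest third component of its words, or 0 if it is empty.

If W_e is finite and r = |W_e| + 1, then (1) shows that π_e(L) − {π_e(w_r)} belongs to D. The tell-tale must contain π_e(w_r), and hence t_e ≥ s_e(r). Therefore W_e is finite if and only if no element enters it after stage t_e.

This makes {e : W_e is finite} recursive in ∅′, contrary to its Σ⁰₂-completeness [16]. Hence (b) fails. □

Consider any property that holds for finite classes, is preserved by copies and disjoint sums, and guarantees that an indexed family is inferable. Finite elasticity is one such property. By Theorem 7, every indexed family with the property satisfies the hypothesis of Theorem 2.

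## 7. Discussion

Theorem 3 strictly extends the theorem of Motoki and Shinohara [12] and its generalization by Sato and Umayahara [14]. Theorems 4 and 5 show which bounds can be allowed. Theorem 6 shows that a single machine which uses only membership queries and succeeds on all finite classes cannot go beyond recursive exchange bounds.

The new condition is not necessary for the inferability of an individual family. For example, a\* together with all the languages (a\* − {a^n}) ∪ {b^s}, for n ≥ 0 and s ≥ 1, has no exchange bound. It is nevertheless inferable, because no member properly includes another.

Unlike finite elasticity [12, 18], the condition is not preserved by unions of languages. The classes {Σ\*[n] : n ≥ 1} and {{a}, Σ\*} even have characteristic sets, but Σ\* has no finite tell-tale in the class of their pairwise unions.

Several of the tools come from earlier work. Procedure B develops procedure A of [12], and the passage from enumerated tell-tales to a machine is Angluin's [1]. Kleinberg and Mullainathan [9] also replace inclusion tests by comparisons of finite parts of languages, for generation in the limit. The use of lowness in Lemma 1 is akin to Soare's treatment of nonspeedable sets [15]. The history η in Theorem 6 combines locking sequences [5] with the method of generic listings [3]. Oracles for universal learners were studied by Stephan and Terwijn [17]; in Theorems 3 to 5 the bound may be nonrecursive, but the learner has no oracle.

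The construction of learners from a program for the family was studied in [4, 8]. Theorem 6 does not cover that setting, since a program gives more information than the answers to membership queries.

## References

[1] Angluin, D.: Inductive inference of formal languages from positive data, Inform. Contr., **45**, 117–135, 1980.

[2] Angluin, D.: Inference of reversible languages, J. ACM, **29**, 741–765, 1982.

[3] Ash, C., Knight, J., Manasse, M. and Slaman, T.: Generic copies of countable structures, Ann. Pure Appl. Logic, **42**, 195–205, 1989.

[4] Baliga, G., Case, J. and Jain, S.: The synthesis of language learners, Inform. Comput., **152**, 16–43, 1999.

[5] Blum, L. and Blum, M.: Toward a mathematical theory of inductive inference, Inform. Contr., **28**, 125–155, 1975.

[6] Blum, M.: A machine-independent theory of the complexity of recursive functions, J. ACM, **14**, 322–336, 1967.

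[7] Gold, E. M.: Language identification in the limit, Inform. Contr., **10**, 447–474, 1967.

[8] Kapur, S. and Bilardi, G.: On uniform learnability of language families, Inform. Process. Lett., **44**, 35–38, 1992.

[9] Kleinberg, J. and Mullainathan, S.: Language generation in the limit, arXiv:2404.06757, 2024.

[10] Kobayashi, S.: Approximate identification, finite elasticity and lattice structure of hypothesis space, Technical Report CSIM 96-04, University of Electro-Communications, 1996.

[11] Miller, W. and Martin, D. A.: The degrees of hyperimmune sets, Z. Math. Logik Grundlagen Math., **14**, 159–166, 1968.

[12] Motoki, T. and Shinohara, T.: Correct definition of finite elasticity, Technical Report RIFIS-TR-CS-28, Kyushu University, 1990.

[13] Sato, M.: Inductive inference of formal languages, Bull. Inf. Cybern., **27**, 85–106, 1995.

[14] Sato, M. and Umayahara, K.: Inductive inferability for formal languages from positive data, IEICE Trans. Inf. Syst., **E75-D**, 415–419, 1992.

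[15] Soare, R. I.: Computational complexity, speedable and levelable sets, J. Symbolic Logic, **42**, 545–563, 1977.

[16] Soare, R. I.: Recursively Enumerable Sets and Degrees, Springer, 1987.

[17] Stephan, F. and Terwijn, S. A.: The complexity of universal text-learners, Inform. Comput., **154**, 149–166, 1999.

[18] Wright, K.: Identification of unions of languages drawn from an identifiable class, Proc. 2nd Workshop Comput. Learning Theory, 328–333, 1989.
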